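\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\allowdisplaybreaks

\title{Sharp Recovery Guarantees for a Convex Program for Mixed Linear
Regression with Imbalanced Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hand and Joshi proved that a second-order cone program solves noiseless mixed
linear regression when the measurements of each class lie in a narrow cone and
are exactly balanced around its axis. We replace these two assumptions by one
inequality between the aperture of the cone and the imbalance of the data. The
inequality is best possible for every imbalance up to one, and it also gives
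stability under noise and arbitrary outliers. For Gaussian measurements of any
aperture, we locate the exact phase transition of the program in high
dimensions. With narrow unbiased cones and two equal classes, the transition is
at $4\pi d/3$ measurements per class, where $d$ is the number of features. With
$k$ equal classes, it is at order $k^3d$ measurements in total.

\smallskip\noindent
\emph{Keywords:} mixed linear regression; second-order cone programming; exact
recovery; Gini mean difference; phase transition.
\end{abstract}

\section{Introduction}

We consider $m$ linear measurements, each taken of one of $k\ge2$ distinct
vectors $\beta_1,\dots,\beta_k\in\R^d$, where $d\ge2$. The indices are split
into classes $S_1,\dots,S_k$ of sizes $n_1,\dots,n_k$, and the data
$(a_i,b_i)\in(\R^d\setminus\{0\})\times\R$ obey
\begin{equation}\label{model}
b_i=a_i^\top\beta_p\qquad\text{for } i\in S_p .
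\end{equation}
Mixed linear regression asks for the vectors and the classes, given only the
data. Without further assumptions the problem is NP-hard \cite{YCS14}.

Most guarantees concern random measurements. Two classes can be recovered by
alternating minimization \cite{YCS14} or by a lifted convex program \cite{CYC},
and more classes by tensor initialization and local search \cite{YCS16,ZJD}.
Recently, Cao, Qi and Wang \cite{CQW} obtained exact recovery in time polynomial
in $d$, $k$ and the reciprocal of the smallest mixing weight. Their measurements
are standard Gaussian and independent of the labels.

For deterministic measurements and any $k$, Hand and Joshi \cite{HJ} proposed a
convex program modeled on sum-of-norms clustering. They proved exact recovery for
data that are well-separated and balanced. Balance consists of $d-1$ equations
per class, so it fails almost surely for data with a joint density. They left
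open how much imbalance the program tolerates, and how it responds to noise and
corruption.

To our knowledge, theirs has remained the best guarantee for this program. Wang
and Paschalidis \cite{WP} avoid both assumptions, but solve a mixed-integer
program. The convex program is a constrained network lasso \cite{HLB} on the
complete graph, but the following two results on the network lasso do not cover
it. Yagishita and Gotoh \cite{YG} need a strictly convex loss at each node, which
one measurement does not provide. The compatibility condition of Jung and Tran
\cite{JT} fails on the complete graph, as one sees by moving one point of a
smallest class within its hyperplane.

This paper removes the balance assumption from the theorem of \cite{HJ} and
makes its separation constant sharp. It also determines the asymptotic number of
Gaussian measurements that the program needs, and allows noise and outliers. The
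program itself is unchanged.

\subsection{Convex Program and Main Results}

The program of \cite{HJ} is
\begin{equation}\label{program}
\min_{z_1,\dots,z_m\in\R^d}\ f(Z):=\sum_{i=1}^m\sum_{j=1}^m\|z_i-z_j\|
\quad\text{subject to}\quad a_i^\top z_i=b_i\ \text{ for all } i .
\end{equation}
Exact recovery means that its only solution is $Z^\sharp$, given by
$z_i^\sharp=\beta_p$ for $i\in S_p$.

We describe each class by three numbers. Define $\kappa_p\ge0$ and a unit vector
$u_p$, the \emph{axis} of the class, by
\begin{equation}\label{kappa}
\kappa_pu_p=\frac1{n_p}\sum_{q\ne p}n_q\frac{\beta_p-\beta_q}{\|\beta_p-\beta_q\|}.
\end{equation}
Thus $\kappa_p\le(m-n_p)/n_p$ measures the pull of the other classes on class
$p$. If $\kappa_p=0$, the axis may be chosen freely. As in \cite{HJ}, we assume
throughout that $\{a_i:i\in S_p\}$ spans $\R^d$ and that $u_p^\top a_i\ne0$ for
$i\in S_p$. Then $a_i$ is a multiple of $u_p+x_i$, where
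\[
x_i=\frac{P_{u_p^\perp}a_i}{u_p^\top a_i}.
\]
For a family $h=(h_i)_{i\in S_p}$ of scalars or vectors, write
\[
\av{h}=\frac1{n_p}\sum_{i\in S_p}h_i,\qquad
D(h)=\frac1{2n_p^2}\sum_{i,j\in S_p}\|h_i-h_j\| .
\]
The \emph{aperture} and the \emph{imbalance} of class $p$ are
\begin{equation}\label{tau}
\alpha_p=\max_{i\in S_p}\|x_i\|,\qquad
\tau_p=\max_{0\ne c\perp u_p}\frac{|\av{x^\top c}|}{D(x^\top c)} .
\end{equation}
The denominator is positive: if every $x_i^\top c$ were equal to $b$, then
$c-bu_p$ would be orthogonal to all $a_i$ in the class. The imbalance compares
the mean of the $x_i$ with their spread. It does not refer to unequal class sizes.

In this notation, the hypotheses of \cite[Theorem 1]{HJ} are
\begin{equation}\label{old}
\tau_p=0\quad\text{and}\quad\alpha_p<\frac12\min_q\frac{n_q}m
\qquad\text{for all }p .
\end{equation}
Our first result replaces them by a condition on
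\[
F(\alpha,\tau)=\sqrt{\tau^2+\alpha^2\Bigl(\max\{1,\tau\}+\sqrt{1+\tau^2}\Bigr)^2}.
\]

\begin{theorem}\label{thm:main}
Let the data satisfy \eqref{model}. If
\begin{equation}\label{new}
\kappa_p\,F(\alpha_p,\tau_p)<1\qquad\text{for all }p,
\end{equation}
then $Z^\sharp$ is the unique solution of \eqref{program}.
\end{theorem}

For balanced data, \eqref{new} reads $2\kappa_p\alpha_p<1$, which is strictly
weaker than \eqref{old}. The next result gives converses.

\begin{theorem}\label{thm:converse}
\textup{(a)} Let $\theta_i$ be the angle between $a_i$ and the axis of its
class. If $Z^\sharp$ solves \eqref{program}, then every class satisfies
\[
\kappa_p\tau_p\le1\qquad\text{and}\qquad
\av{\sin^2\theta}\le\frac1{1+2\kappa_p^2}.
\]
\textup{(b)} Fix $d$, the vectors $\beta_q$, the proportions $n_q/m$ and a
class $p$. Let $\alpha>0$ and $0\le\tau\le1$ satisfy
$\kappa_pF(\alpha,\tau)>1$. Then there are data with these proportions, with
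$\alpha_p\le\alpha$ and with $\tau_p\le\tau$, for which $Z^\sharp$ does not
solve \eqref{program}.
\end{theorem}

Since $F(0,\tau)=\tau$, part (a) shows that $1/\kappa_p$ is the exact tolerance
for imbalance in the limit of small aperture. It also shows that recovery always
requires well-separation in mean square. Part (b) shows that the boundary in
\eqref{new} cannot be moved for $\tau\le1$. When $\kappa_p\ge1$, this range
contains every imbalance at which recovery is possible.

We next turn from worst-case data to random data. Fix $k$ and let $d\to\infty$.
Let the $\beta_p$ and $n_p$ depend on $d$, with $d/n_p\to\delta_p\in(0,1)$ and
$\kappa_p\to\kappa_p^*>0$. Take
\begin{equation}\label{random}
a_i=u_p+\frac{\sigma_p}{\sqrt d}\,(g_i+\mu_p),\qquad i\in S_p,
\end{equation}
where the $g_i$ are independent standard Gaussian vectors in $u_p^\perp$. The
width $\sigma_p>0$ tends to a limit $\sigma_p^*\in[0,\infty)$, which is also the
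limiting aperture. The bias $\mu_p\perp u_p$ is deterministic and has a fixed
length $\eta_p\ge0$.

The threshold is given by a scalar variational problem. For square-integrable
real random variables $(S,T)$ with an independent copy $(S',T')$, put
\begin{equation}\label{cone}
\Phi(S,T)=\tfrac12\,\E\sqrt{(S-S')^2+T^2+T'^2},\qquad
\C_\kappa=\{S-\sigma T:\ \Phi(S,T)<\kappa\,\E S\}.
\end{equation}
Here $\kappa>0$ and $\sigma\ge0$. Let $G$ be standard normal, let $\psi(b)$ be
the $L^2$ distance from $G+b$ to $\C_\kappa$, and define
\begin{equation}\label{rho}
\rho(\kappa,\sigma,\eta)=\inf_{0\le\ell<1}\frac{\psi(\ell\eta)^2}{1-\ell^2}.
\end{equation}

\begin{theorem}\label{thm:phase}
Let the data follow \eqref{model} and \eqref{random}.
\begin{enumerate}
\item[\textup{(a)}] If $\delta_p<\rho(\kappa_p^*,\sigma_p^*,\eta_p)$ for all
$p$, then with probability tending to one, $Z^\sharp$ is the unique solution of
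\eqref{program}. If $\delta_p>\rho(\kappa_p^*,\sigma_p^*,\eta_p)$ for some $p$,
then with probability tending to one, $Z^\sharp$ is not a solution.
\item[\textup{(b)}] If $2\kappa^2\sigma^2\ge1$, then
$\rho(\kappa,\sigma,\eta)=0$. Otherwise
\begin{equation}\label{bounds}
\frac{1-2\kappa^2\sigma^2}{\pi(1+\kappa^2)}\le\rho(\kappa,\sigma,0)
\le\frac{1-2\kappa^2\sigma^2}{1+2\kappa^2}.
\end{equation}
For $\sigma=0$ and $\kappa\ge0.35$,
\begin{equation}\label{closed}
\rho(\kappa,0,\eta)=\frac{(1/\pi-\kappa^2\eta^2)_+}{\kappa^2+1/3}.
\end{equation}
\end{enumerate}
\end{theorem}

Finally, \eqref{new} protects the program against errors. Let
\[
\lambda_p=\min_{\|c\|=1}\frac1{n_p}\sum_{i\in S_p}\frac{|a_i^\top c|}{\|a_i\|}
\in(0,1],\qquad
M=\frac14\min_p\,n_p\lambda_p\bigl(1-\kappa_pF(\alpha_p,\tau_p)\bigr).
\]

\begin{theorem}\label{thm:noise}
Assume \eqref{new}, and let $b_i=a_i^\top\beta_p+w_i$ for $i\in S_p$, with
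arbitrary $w_i\in\R$. Append $n_0<M$ arbitrary data points with nonzero
measurement vectors. Then every solution $Z$ of \eqref{program} on the $m+n_0$
points satisfies
\[
\sum_{p=1}^k\sum_{i\in S_p}\|z_i-\beta_p\|
\le\Bigl(1+\frac{2m}{M-n_0}\Bigr)\sum_{i=1}^m\frac{|w_i|}{\|a_i\|}.
\]
In particular, if $w=0$, then the original $m$ points are recovered exactly.
\end{theorem}

\subsection{Discussion and future work}

Under exact balance, $kd$ measurements can suffice \cite{HJ}. For random data,
Theorem \ref{thm:phase} gives a different order. Suppose that the classes have
equal sizes, and let $\kappa=\max_p\kappa_p$ and
$\bar\beta=\frac1k\sum_p\beta_p$. By \eqref{kappa},
\[
\sum_{p<q}\|\beta_p-\beta_q\|=\sum_p\kappa_pu_p^\top(\beta_p-\bar\beta)
\le\frac{2\kappa}k\sum_{p<q}\|\beta_p-\beta_q\| ,
\]
so $k/2\le\kappa\le k-1$. The function $\rho$ is nonincreasing in $\kappa$.
Hence, when all $\sigma_p^*$ and $\eta_p$ vanish, the transition is at
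\[
m\sim\pi k\bigl(\kappa^2+\tfrac13\bigr)d,
\]
which lies between $\frac\pi4k^3d$ and $\pi k^3d$.

Randomness does allow a wider cone. The worst-case critical aperture for
balanced data is $1/(2\kappa_p)$. For unbiased Gaussian data with $n_p$
proportional to $d$, it is $1/(\sqrt2\kappa_p)$, because the $x_i$ are nearly
orthogonal. The constant $\sqrt2$ also appears in the high-dimensional limit of
the results of Dunlap and Mourrat \cite{DM} on sum-of-norms clustering.

Three questions remain. We do not know the optimal form of \eqref{new} when
$\kappa_p<1<\tau_p$. For positive subcritical $\sigma$, we have no closed form
for $\rho$, although the bounds \eqref{bounds} differ by a factor of at most
$\pi$. Lastly, we have not determined the largest number of outliers that the
program tolerates.

\subsection{Organization of the paper}

Section \ref{sec:notation} fixes notation. Section \ref{sec:det} proves Theorems
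\ref{thm:main}, \ref{thm:converse} and \ref{thm:noise}. Sections
\ref{sec:threshold} and \ref{sec:phase} prove Theorem \ref{thm:phase}. Section
\ref{sec:num} evaluates the thresholds in two examples.

\subsection{Notation}\label{sec:notation}

The Euclidean norm is $\|\cdot\|$, the orthogonal projector onto $v^\perp$ is
$P_{v^\perp}$, and $t_+=\max\{t,0\}$. Operations inside $\av{\cdot}$ and
$D(\cdot)$ act index by index. When one class is fixed, we drop the subscript
$p$. A family $h=(h_i)_{i\in S_p}$ in $\R^d$ is \emph{admissible} if
$a_i^\top h_i=0$ for all $i\in S_p$. We decompose families as
\[
h_i=s_iu-y_i,\qquad s_i\in\R,\quad y_i\perp u .
\]
Then $h$ is admissible exactly when $s_i=x_i^\top y_i$ for all $i$.

\section{Proofs}

The starting point is a primal form of the optimality argument in
\cite[Lemma 1]{HJ}. Similar conditions characterize the clusters of sum-of-norms
clustering \cite{JVZ,DM}.

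\begin{lemma}\label{lem:criterion}
Let $H$ restrict to an admissible family $h^p$ on each class $S_p$. Then
\begin{equation}\label{growth}
f(Z^\sharp+H)-f(Z^\sharp)\ge
2\sum_pn_p^2\bigl(D(h^p)+\kappa_p\av{u_p^\top h^p}\bigr).
\end{equation}
If there is $\gamma<1$ such that $\kappa|\av{s}|\le\gamma D(h)$ for all
admissible families of all classes, then $Z^\sharp$ is the unique solution of
\eqref{program}. If $\kappa|\av{s}|>D(h)$ for one admissible family of one
class, then $Z^\sharp$ is not a solution.
\end{lemma}

\begin{proof}
Compute the one-sided derivative of $f$ at $Z^\sharp$ in the direction $H$. The
pairs within $S_p$ contribute $2n_p^2D(h^p)$. A pair $i\in S_p$, $j\in S_q$ with
$p\ne q$ contributes $(\beta_p-\beta_q)^\top(h_i-h_j)/\|\beta_p-\beta_q\|$. By
\eqref{kappa}, the total is the right side of \eqref{growth}. Convexity gives
the inequality.

If $h$ is admissible and $D(h)=0$, then $h$ is constant and orthogonal to a
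spanning set, so $h=0$. This proves the uniqueness claim. For the last claim,
extend $h$ by zero to the other classes. One of the directions $\pm H$ then has
a negative derivative.
\end{proof}

\subsection{Deterministic Data}\label{sec:det}

Fix a class of size $n$. Call $U=(U_i)$ a \emph{score} if
$U_i=\frac1n\sum_j\xi_{ij}$ for some numbers $\xi_{ij}=-\xi_{ji}\in[-1,1]$.
Scores form a compact, convex, symmetric set, and they satisfy $|U_i|\le1$ and
$\av{U}=0$. For a scalar family $s$, we have
$\av{Us}=\frac1{2n^2}\sum_{i,j}\xi_{ij}(s_i-s_j)$. Therefore
\begin{equation}\label{support}
\max_U\av{Us}=D(s).
\end{equation}
This is the classical link between Gini's mean difference and Wilcoxon rank
scores \cite{Ja}.

The sharp constant in Theorem \ref{thm:main} comes from the next inequality. Its
proof adapts the level set argument for Cheeger inequalities to vectors.

\begin{lemma}\label{lem:cheeger}
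Let $U$ be a score and let $\nu=A+BU$, where $A>0$ and $0\le B\le A$. For every
family $y$ in a Euclidean space, there is a point $c$ such that
\[
\av{\nu\,\|y-c\|}\le\bigl(A+\sqrt{A^2+B^2}\bigr)D(y).
\]
\end{lemma}

\begin{proof}
Put $C=A+\sqrt{A^2+B^2}$. Note that $\nu\ge0$ and $\av{\nu}=A$. We first show
that a family $\varphi$ with values in $[0,1]$ and mean $\gamma$ satisfies
\begin{equation}\label{cut}
\av{\nu\varphi}\le A/2\quad\Longrightarrow\quad
\av{\nu\varphi}\le C\gamma(1-\gamma).
\end{equation}
By antisymmetry,
$\av{U\varphi}=n^{-2}\sum_{i,j}\xi_{ij}\varphi_i(1-\varphi_j)\le\gamma(1-\gamma)$.
Hence
\begin{equation}\label{J}
\av{\nu\varphi}\le J(\gamma):=A\gamma+B\gamma(1-\gamma).
\end{equation}
The function $J$ is strictly increasing on $[0,1]$. Let
$\gamma_0\in(0,\frac12]$ solve $J(\gamma_0)=A/2$, that is,
$B/A=(1-2\gamma_0)/(2\gamma_0(1-\gamma_0))$. The identity
\begin{equation}\label{identity}
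1+\sqrt{1+\Bigl(\frac{1-2\gamma}{2\gamma(1-\gamma)}\Bigr)^2}
=\frac1{2\gamma(1-\gamma)},\qquad0<\gamma<1,
\end{equation}
gives
\[
C=\frac{A}{2\gamma_0(1-\gamma_0)}=\frac A{1-\gamma_0}+B .
\]
Suppose that $\av{\nu\varphi}\le A/2$. Applying \eqref{J} to $1-\varphi$ gives
$A/2\le J(1-\gamma)$, so $\gamma\le1-\gamma_0$. If $\gamma\ge\gamma_0$, then
$C\gamma(1-\gamma)\ge A/2$. If $\gamma<\gamma_0$, then
$J(\gamma)=(\frac A{1-\gamma}+B)\gamma(1-\gamma)\le C\gamma(1-\gamma)$. This
proves \eqref{cut}.

Now let $c$ minimize $\av{\nu\|y-c\|}$, and put $r_i=\|y_i-c\|$. The optimality
condition supplies vectors $e_i$ with
\[
\|e_i\|\le1,\qquad y_i-c=r_ie_i,\qquad\av{\nu e}=0 .
\]
If $r_i\ge r_j$, then
$\|y_i-y_j\|\ge e_i^\top(y_i-y_j)=r_i-r_je_i^\top e_j$. Thus, for all $i,j$,
\[
\|y_i-y_j\|\ge\max\{r_i,r_j\}-\min\{r_i,r_j\}\,e_i^\top e_j .
\]
Let $\chi^t$ be the indicator of $\{i:r_i>t\}$. Writing the maximum and the
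minimum as integrals of indicators and averaging over pairs, we obtain
\begin{equation}\label{layers}
2D(y)\ge\int_0^\infty
\Bigl(2\av{\chi^t}-\av{\chi^t}^2-\|\av{\chi^te}\|^2\Bigr)\,dt .
\end{equation}
Fix $t$ and a unit vector $z$ with $z^\top\av{\chi^te}=\|\av{\chi^te}\|$. Let
$\varphi^\pm=\chi^t(1\pm z^\top e)/2$, with means $\gamma_\pm$. Then
$\gamma_++\gamma_-=\av{\chi^t}$ and $\gamma_+-\gamma_-=\|\av{\chi^te}\|$. So the
integrand equals
\[
2\gamma_+(1-\gamma_+)+2\gamma_-(1-\gamma_-).
\]
Also $\av{\nu\varphi^\pm}\le\av{\nu(1\pm z^\top e)}/2=A/2$. By \eqref{cut}, the
integrand is at least $\frac2C\av{\nu\chi^t}$. Integrating in \eqref{layers}
gives $CD(y)\ge\av{\nu r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix a class. We first find weights that balance it. By \eqref{support}, the
compact convex set $\{\tau\av{Ux}:U\text{ is a score}\}\subset u^\perp$ has
support function $c\mapsto\tau D(x^\top c)$. By \eqref{tau}, this set contains
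$-\av{x}$. Hence there is a score $U$ with
\[
\av{(1+\tau U)x}=0 .
\]
Let $h$ be admissible, so that $s_i=x_i^\top y_i$. For every $c$,
\begin{equation}\label{rebalance}
\av{s}=\av{(1+\tau U)\,x^\top(y-c)}-\tau\av{Us}.
\end{equation}
Put $A=\max\{1,\tau\}$ and $B=\min\{1,\tau\}$. Then $|1+\tau U_i|\le A+BU_i$.
For $\tau\le1$ this is an equality. For $\tau>1$ it follows from
$(\tau-1)(1-U_i)\ge0$ and $(\tau+1)(1+U_i)\ge0$.

Choose $c$ by Lemma \ref{lem:cheeger}. Then \eqref{rebalance} and
\eqref{support} give
\begin{equation}\label{key}
|\av{s}|\le\alpha\bigl(A+\sqrt{1+\tau^2}\bigr)D(y)+\tau D(s)
\le F(\alpha,\tau)\,D(h).
\end{equation}
The last step is the Cauchy--Schwarz inequality for each pair, using
$\|h_i-h_j\|^2=\|y_i-y_j\|^2+(s_i-s_j)^2$. Lemma \ref{lem:criterion} completes
the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
(a) By Lemma \ref{lem:criterion}, $\kappa|\av{s}|\le D(h)$ for every admissible
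$h$. The families $h_i=(x_i^\top c)u-c$ with $c\perp u$ give $\kappa\tau\le1$.

Next take $h_i=P_{a_i^\perp}u$, for which $s_i=\|h_i\|^2=\sin^2\theta_i$. By
Jensen's inequality,
\[
\kappa^2\av{s}^2\le D(h)^2\le\tfrac12\bigl(\av{\|h\|^2}-\|\av{h}\|^2\bigr)
\le\tfrac12\bigl(\av{s}-\av{s}^2\bigr).
\]
Hence $\av{s}\le1/(1+2\kappa^2)$.

(b) By continuity, there are $\alpha'\in(0,\alpha)$ and a rational
$\gamma\in(0,\frac12]$ such that
\[
\tau':=\frac{1-2\gamma}{2\gamma(1-\gamma)}\le\tau
\qquad\text{and}\qquad\kappa F(\alpha',\tau')>1 .
\]
Let $e_1,\dots,e_{d-1}$ be an orthonormal basis of $u^\perp$. Let $X$ equal
$\alpha'$ with probability $\gamma$, and $-\alpha'$ otherwise. Let $V$ be
independent of $X$ and uniform on
$\{\pm\sqrt{\alpha^2-\alpha'^2}\,e_l:2\le l\le d-1\}$, with $V=0$ if $d=2$.

Multiplying all class sizes by a common integer changes neither $\kappa$ nor
$u$. We may therefore take $a_i=u+x_i$ on $S_p$, where the empirical law of the
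$x_i$ is the law of $Xe_1+V$. The measurements of the other classes are
arbitrary. The $a_i$ of class $p$ span $\R^d$ and have aperture at most
$\alpha$. For $c\perp u$, Jensen's inequality in $V$ gives
\[
D(x^\top c)\ge2\gamma(1-\gamma)\alpha'|e_1^\top c|,
\qquad\text{while}\qquad
|\av{x^\top c}|=(1-2\gamma)\alpha'|e_1^\top c| .
\]
So the imbalance is at most $\tau'$.

Write $X_i=e_1^\top x_i$, and set
\[
s_i=\alpha'^2+(2\gamma-1)\sign X_i,\qquad y_i=(s_i/X_i)\,e_1 .
\]
This defines an admissible family $h$. With
$R=\sqrt{\alpha'^2+(1-2\gamma)^2}$, we have $\av{s}=R^2$ and
$D(h)=2\gamma(1-\gamma)R$. By \eqref{identity} and $\tau'\le1$,
\[
\frac{\av{s}}{D(h)}=\frac R{2\gamma(1-\gamma)}=F(\alpha',\tau')>\frac1\kappa .
\]
By Lemma \ref{lem:criterion}, $Z^\sharp$ is not a solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Let $h$ be admissible, with mean $\bar h$. Then $\av{\|h-\bar h\|}\le2D(h)$.
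Since $a_i^\top\bar h=a_i^\top(\bar h-h_i)$, we also have
$\lambda\|\bar h\|\le2D(h)$. Hence $\av{\|h\|}\le4D(h)/\lambda$. Write
$|H|=\sum_{i\le m}\|h_i\|$, and let $f$ be the objective on the original $m$
points. By \eqref{growth} and \eqref{key},
\begin{equation}\label{sharpmin}
f(Z^\sharp+H)-f(Z^\sharp)\ge2M|H|
\end{equation}
whenever $H$ is admissible on every class.

Put $\zeta_i=w_ia_i/\|a_i\|^2$, and write $z_i=z_i^\sharp+\zeta_i+h_i$ for
$i\le m$. Then $a_i^\top h_i=0$. Compare $Z$ with the feasible point obtained by
setting $H=0$ and keeping the $n_0$ appended variables fixed. The terms that
involve appended points change by at most $2n_0|H|$. The function $f$ is
$2m$-Lipschitz for the norm $|\cdot|$. So optimality of $Z$ and \eqref{sharpmin}
give
\[
0\ge f(Z^\sharp+\zeta+H)-f(Z^\sharp+\zeta)-2n_0|H|
\ge2(M-n_0)|H|-4m|\zeta| .
\]
The error is at most $|H|+|\zeta|$, which proves the bound.
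\end{proof}

\subsection{Derivation of the Threshold Formulas}\label{sec:threshold}

The functional $\Phi$ is a seminorm, and
\begin{equation}\label{Phi}
\E|T|\le\sqrt2\,\Phi(S,T),\qquad
|\Phi(S,T)-\Phi(\tilde S,T)|\le\E|S-\tilde S| .
\end{equation}
Thus $\C_\kappa$ is a convex cone, by which we mean that it is closed under sums
and positive multiples. It grows with $\kappa$ and contains the positive
constants. Consequently $\psi(b)$ is nonincreasing in $b$ and in $\kappa$. It is
also $1$-Lipschitz in $b$. If $\Phi(S,T)\le\kappa\E S$, then adding small
constants to $S$ shows that $S-\sigma T$ lies in the closure of $\C_\kappa$.

\begin{proof}[Proof of Theorem \ref{thm:phase}(b)]
Suppose that $\Delta:=1-2\kappa^2\sigma^2>0$. For the upper bound, take
\[
c=\sqrt{\frac{2\kappa^2\Delta}{1+\sigma^2}},\qquad
S=1+cG,\qquad T=2\kappa^2\sigma-\sigma cG .
\]
By Jensen's inequality,
$\Phi(S,T)^2\le\frac12(\operatorname{Var}S+\E T^2)=\kappa^2$. So the closure of
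$\C_\kappa$ contains the ray through $S-\sigma T=\Delta+c(1+\sigma^2)G$.
Projecting $G$ onto this ray gives
\[
\rho(\kappa,\sigma,\eta)\le\psi(0)^2
\le\frac{\Delta^2}{\Delta^2+c^2(1+\sigma^2)^2}=\frac\Delta{1+2\kappa^2}.
\]
If $\sigma>0$, it follows that $\rho\to0$ as $\kappa$ increases to
$1/(\sqrt2\sigma)$. By monotonicity, $\rho=0$ from that point on.

For the lower bound, let $(G',S',T')$ be an independent copy of $(G,S,T)$. Put
$\xi=\sign(G-G')$ and $U=\E[\xi\mid G]$. Then $U$ is uniform on $[-1,1]$, so
$\E U=0$ and $\E U^2=\frac13$. Moreover
$\E[UG]=\frac12\E|G-G'|=1/\sqrt\pi$. With
$\omega=\sqrt{\Delta/(1+2\sigma^2)}$, the vector
\[
\bigl(\omega\xi,\ \sigma(\kappa-\omega\xi),\ \sigma(\kappa+\omega\xi)\bigr)
\]
has unit length almost surely. Pairing it with $(S-S',T,T')$ gives
\[
\Phi(S,T)\ge\omega\,\E[US]+\sigma\,\E[(\kappa-\omega U)T].
\]
Hence $\E[(\omega U-\kappa)W]<0$ for every $W\in\C_\kappa$. The Cauchy--Schwarz
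inequality, applied to $\omega U-\kappa$ and $G+b-W$, now gives
\begin{equation}\label{psilower}
\psi(b)\ge\frac{(\omega/\sqrt\pi-\kappa b)_+}{\sqrt{\kappa^2+\omega^2/3}} .
\end{equation}
Since $\rho(\kappa,\sigma,0)=\psi(0)^2$, we obtain
\[
\frac1{\rho(\kappa,\sigma,0)}
\le\pi\Bigl(\frac{\kappa^2}{\omega^2}+\frac13\Bigr)
=\frac{\pi(\kappa^2+1-2\Delta/3)}\Delta\le\frac{\pi(1+\kappa^2)}\Delta .
\]
This proves \eqref{bounds}.

Now let $\sigma=0$, so that $\omega=1$. We show that \eqref{psilower} is an
equality for $b\ge0$ and $\kappa\ge0.35$. Set
\[
t=\frac{(1/\sqrt\pi-\kappa b)_+}{\kappa^2+1/3},\qquad S=G+b+t(\kappa-U).
\]
As $\kappa^2+\frac13>\sqrt2/\pi$, we have $t\le\sqrt{\pi/2}$. As a function of
$G$, the variable $U$ has derivative at most $\sqrt{2/\pi}$. So $S$ is
nondecreasing in $G$, and
\[
\Phi(S,0)=\E[US]=\frac1{\sqrt\pi}-\frac t3\le\kappa(b+t\kappa)=\kappa\,\E S .
\]
Therefore $\psi(b)\le t\sqrt{\kappa^2+1/3}$, which matches \eqref{psilower}.

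Formula \eqref{closed} now follows by taking $A=1/\sqrt\pi$ and $B=\kappa\eta$ in
\[
\inf_{0\le\ell<1}\frac{(A-B\ell)_+^2}{1-\ell^2}=(A^2-B^2)_+ .
\]
For $B<A$, this holds because $(A-B\ell)^2=(A^2-B^2)(1-\ell^2)+(A\ell-B)^2$. For
$B\ge A$, let $\ell$ increase to $A/B$.
\end{proof}

We also need three stability properties. Definition \eqref{cone} makes sense on
any probability space, including a class with its uniform measure. We write
$\dist_2$ for the $L^2$ distance and $W_2$ for the quadratic Wasserstein distance.

\begin{lemma}\label{lem:stable}
\begin{enumerate}
\item[\textup{(a)}] The number $\dist_2(Y,\C_\kappa)$ depends only on the law
of $Y$, and not on the probability space. It is $1$-Lipschitz in that law with
respect to $W_2$.
\item[\textup{(b)}] If nonnegative functions $\psi_n(\ell)$ converge to
$\psi(\ell\eta)$ uniformly on $[-1,1]$, then
$\inf_{|\ell|<1}\psi_n(\ell)^2/(1-\ell^2)\to\rho(\kappa,\sigma,\eta)$.
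\item[\textup{(c)}] The function $\rho(\kappa,\sigma,\eta)$ is continuous in
$\kappa>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Replace $(S,T)$ by its conditional expectation given $Y$. This preserves
$\E S$. By Jensen's inequality, it increases neither $\Phi(S,T)$ nor
$\E(Y-S+\sigma T)^2$. So it suffices to consider functions of $Y$, which proves
the first claim. For the second, couple the two laws on one space and use the
triangle inequality.

(b) Since $\psi$ is nonincreasing, allowing negative $\ell$ does not change
\eqref{rho}. Pointwise convergence shows that the upper limit is at most $\rho$.
If $\psi(\eta)>0$, then $\psi_n(\ell)/\psi(\ell\eta)\to1$ uniformly, and the
claim follows. If $\psi(\eta)=0$, then $\psi(\ell\eta)\le\eta(1-\ell)$. In that
case $\rho=0$, and the upper limit suffices.

(c) Let $\kappa'<\kappa''$ with $\sqrt2\sigma\kappa''<1$. Suppose that
$\Phi(S,T)<\kappa''\E S$, and put $W=S-\sigma T$. Then
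$W+(\kappa''/\kappa'-1)\E S$ belongs to $\C_{\kappa'}$. By \eqref{Phi},
$(1-\sqrt2\sigma\kappa'')\E S\le\E W\le(\E W^2)^{1/2}$. Let $W$ approach the
projection of $G+b$ onto the closure of $\C_{\kappa''}$, whose norm is at most
$\sqrt{1+b^2}$. With subscripts indicating the value of $\kappa$, we get
\[
0\le\psi_{\kappa'}(b)-\psi_{\kappa''}(b)
\le\Bigl(\frac{\kappa''}{\kappa'}-1\Bigr)
\frac{\sqrt{1+b^2}}{1-\sqrt2\sigma\kappa''}.
\]
By (b), $\rho$ is continuous where $2\kappa^2\sigma^2<1$. We showed above that
it tends to zero at the boundary of this range and vanishes outside the range.
\end{proof}

\subsection{Random Data}\label{sec:phase}

Lemma \ref{lem:criterion} involves a vector for each measurement. When the $x_i$
are nearly orthogonal, each vector can be replaced by two scalars. The next
lemma is deterministic. In it, $\C_\kappa\subset\R^n$ is the cone \eqref{cone}
on a class of size $n$, and
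\[
L=\{(x_i^\top c)_i:\ c\perp u\}\subset\R^n .
\]

\begin{lemma}\label{lem:reduce}
Write $x_i=r_ie_i$ with $r_i\ge0$ and unit vectors $e_i\perp u$. Suppose that
\begin{equation}\label{spread}
\max_i|r_i-\sigma|\le\varepsilon
\qquad\text{and}\qquad
\av{|e^\top c|}\le\varepsilon\|c\|\quad\text{for all }c .
\end{equation}
Let $\kappa',\kappa''>0$ satisfy
$(1+5\varepsilon)\kappa'<(1-2\varepsilon\kappa')\kappa''$.
\begin{enumerate}
\item[\textup{(a)}] If $L$ misses $\C_{\kappa''}$, then
$\kappa'|\av{s}|\le D(h)$ for every admissible $h$.
\item[\textup{(b)}] If $L$ meets $\C_{\kappa'}$, then $\kappa''\av{s}>D(h)$
for some admissible $h$.
\end{enumerate}
\end{lemma}

\begin{proof}
The matrix $Q_{ij}$ with columns $e_i,e_j$ has operator norm
$(1+|e_i^\top e_j|)^{1/2}\le1+\frac12|e_i^\top e_j|$.

(a) Suppose otherwise. After scaling, some admissible $h$ has $\av{s}=1$ and
$D(h)<\kappa'$. Put $c=\av{y}$, $\tilde y_i=y_i-c$ and
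$t_i=e_i^\top\tilde y_i$. Then $s_i-r_it_i=x_i^\top c$ and
$\av{\|\tilde y\|}\le2D(h)$. From
\[
(t_i,-t_j)^\top=Q_{ij}^\top(y_i-y_j)
+(e_i^\top\tilde y_j,\,-e_j^\top\tilde y_i)^\top
\]
we obtain
\[
\sqrt{t_i^2+t_j^2}\le\|y_i-y_j\|
+\tfrac12|e_i^\top e_j|\bigl(\|\tilde y_i\|+\|\tilde y_j\|\bigr)
+|e_i^\top\tilde y_j|+|e_j^\top\tilde y_i| .
\]
By \eqref{spread}, the sum of the last three terms has average at most
$3\varepsilon\av{\|\tilde y\|}$ over all pairs. The same inequality, averaged,
and \eqref{Phi} give
\[
\Phi(s,t)\le(1+3\varepsilon)D(h),\qquad
\av{|t|}\le\av{\|\tilde y\|}\le2\kappa' .
\]
Set $\tilde s_i=s_i+(\sigma-r_i)t_i$. Then $\tilde s-\sigma t\in L$ and
$\av{|\tilde s-s|}\le2\varepsilon\kappa'$. By \eqref{Phi},
\[
\Phi(\tilde s,t)\le(1+5\varepsilon)\kappa'
<(1-2\varepsilon\kappa')\kappa''\le\kappa''\av{\tilde s}.
\]
So $L$ meets $\C_{\kappa''}$, a contradiction.

(b) After scaling, there are $\tilde s,t$ and $c\perp u$ with
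$\tilde s_i-\sigma t_i=x_i^\top c$, $\av{\tilde s}=1$ and
$\Phi(\tilde s,t)<\kappa'$. By \eqref{Phi}, $\av{|t|}\le2\kappa'$. Define an
admissible family by
\[
y_i=c+t_ie_i,\qquad s_i=x_i^\top y_i=\tilde s_i+(r_i-\sigma)t_i .
\]
Then $\av{|s-\tilde s|}\le2\varepsilon\kappa'$. Since
$y_i-y_j=Q_{ij}(t_i,-t_j)^\top$,
\[
\|y_i-y_j\|\le\sqrt{t_i^2+t_j^2}+\tfrac12|e_i^\top e_j|\,(|t_i|+|t_j|).
\]
Hence
\[
D(h)\le\Phi(s,t)+\tfrac\varepsilon2\av{|t|}\le(1+3\varepsilon)\kappa'
<(1-2\varepsilon\kappa')\kappa''\le\kappa''\av{s}.\qedhere
\]
\end{proof}

It remains to decide whether $L$ meets the cone. We use the approximate
kinematic formula of Amelunxen, Lotz, McCoy and Tropp \cite[Theorem I]{ALMT} in
the following form. Let $K\subset\R^n$ be a closed convex cone, and let
\[
N(K)=\E\dist(g,K)^2,
\]
where $g$ is standard Gaussian in $\R^n$ and the distance is Euclidean. Thus
$n-N(K)$ is the statistical dimension of $K$. Let $L'$ be a uniformly random
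subspace of dimension $r\ge1$, and let $0<\gamma<1$. Then
\begin{equation}\label{kinematic}
\begin{aligned}
r<N(K)-\sqrt{8n\log(4/\gamma)}
&\ \Longrightarrow\ \mathbb P(L'\cap K\ne\{0\})\le\gamma,\\
r>N(K)+\sqrt{8n\log(4/\gamma)}
&\ \Longrightarrow\ \mathbb P(L'\cap K\ne\{0\})\ge1-\gamma .
\end{aligned}
\end{equation}
Both statements remain true for a nonempty open convex cone $K$ and the event
$L'\cap K\ne\emptyset$. For the first, pass to the closure, and note that a
nonempty open subset of $L'$ has a nonzero point. For the second, let $K_j$ be
the closed cone generated by the first $j$ points of a dense sequence in $K$.
Its nonzero points lie in $K$, and $N(K_j)\to N(K)$ by dominated convergence.

To handle the bias, we condition on one column of the design. Cand\`es and Sur
\cite{CS} used this device, together with \eqref{kinematic}, for logistic
regression.

\begin{proof}[Proof of Theorem \ref{thm:phase}(a)]
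Fix a class. Define the cones using $\sigma^*$, and abbreviate
$\rho(\kappa)=\rho(\kappa,\sigma^*,\eta)$. We claim that, for each fixed
$\kappa>0$,
\begin{equation}\label{meet}
\mathbb P(L\cap\C_\kappa\ne\emptyset)\longrightarrow
\begin{cases}
0&\text{if }\delta<\rho(\kappa),\\
1&\text{if }\delta>\rho(\kappa).
\end{cases}
\end{equation}
Choose an orthonormal basis of $u^\perp$ in which $\mu=(\eta,0,\dots,0)$. The
space $L$ is the column span of the $n\times(d-1)$ matrix with rows $g_i+\mu$.
Hence $L=\R v+L'$, where $v=\tilde g+\eta\mathbf 1$ and $\tilde g$ is standard
Gaussian in $\R^n$. The subspace $L'$ is uniformly random of dimension $d-2$ and
independent of $v$. So $L$ meets $\C_\kappa$ exactly when $L'$ meets
$K=\C_\kappa+\R v$. By \eqref{Phi}, this convex cone is open.

Let $g$ be a new independent standard Gaussian vector in $\R^n$, and put
\[
\psi_n(\ell)=\dist_2\bigl(\sqrt{1-\ell^2}\,g+\ell v,\ \C_\kappa\bigr),
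\qquad|\ell|\le1 .
\]
Here $\dist_2$ is the Euclidean distance divided by $\sqrt n$. Parametrize
$\R v$ as $\ell v/\sqrt{1-\ell^2}$. Homogeneity gives
\[
\frac1n\dist(g,K)^2=\inf_{|\ell|<1}\frac{\psi_n(\ell)^2}{1-\ell^2}.
\]
Consider the empirical law of the $n$ coordinate pairs of $(g,\tilde g)$. By the
law of large numbers, it converges weakly and in second moment to the standard
Gaussian law on $\R^2$. It therefore converges in $W_2$, in probability. Each
map $(z,\tilde z)\mapsto\sqrt{1-\ell^2}\,z+\ell\tilde z+\ell\eta$ is
$1$-Lipschitz and sends the limit to the law of $G+\ell\eta$. So Lemma
\ref{lem:stable}(a) gives $\sup_\ell|\psi_n(\ell)-\psi(\ell\eta)|\to0$ in
probability.

By Lemma \ref{lem:stable}(b), $\dist(g,K)^2/n\to\rho(\kappa)$ in probability.
These variables are bounded by the uniformly integrable variables $\|g\|^2/n$,
so they also converge in $L^1$. Taking the conditional expectation given $v$
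shows that $N(K)/n\to\rho(\kappa)$ in probability. Now \eqref{meet} follows from
\eqref{kinematic}, applied conditionally on $v$.

We next check \eqref{spread}, with $\sigma^*$ in place of $\sigma$. Since
$n=O(d)$, Gaussian concentration and a union bound give
$\max_i\bigl|\|g_i+\mu\|/\sqrt d-1\bigr|\to0$ in probability. With probability
tending to one, the matrix with rows $g_i+\mu$ has operator norm at most
$2(\sqrt n+\sqrt d)+\eta\sqrt n$. Hence
$\sup_{\|c\|=1}\av{(e^\top c)^2}=O(1/d)$ with probability tending to one. So
\eqref{spread} holds with probability tending to one for every fixed
$\varepsilon>0$. The spanning assumption holds almost surely once $n\ge d$.

Suppose that $\delta<\rho(\kappa^*)$. By Lemma \ref{lem:stable}(c), we can choose
$\kappa^*<\kappa'<\kappa''$ with $\delta<\rho(\kappa'')$. By \eqref{meet} and
Lemma \ref{lem:reduce}(a), with probability tending to one, every admissible
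family satisfies
\[
\kappa_p|\av{s}|\le(\kappa_p/\kappa')D(h).
\]
For large $d$ we have $\kappa_p/\kappa'<1$. If this applies to all $k$ classes,
then Lemma \ref{lem:criterion} gives exact recovery.

Suppose instead that $\delta>\rho(\kappa^*)$. Choose
$0<\kappa'<\kappa''<\kappa^*$ with $\delta>\rho(\kappa')$. By \eqref{meet} and
Lemma \ref{lem:reduce}(b), with probability tending to one, some admissible
family has $\kappa_p\av{s}>\kappa''\av{s}>D(h)$. By Lemma \ref{lem:criterion},
$Z^\sharp$ is not a solution.
\end{proof}

\section{Numerical Values}\label{sec:num}

The table evaluates our formulas for classes of equal size. No simulation is
involved. For $k=2$ we always have $\kappa_p=1$. For $k=3$ we take the $\beta_p$
to be coordinate vectors, as in the experiments of \cite{HJ}, which gives
$\kappa_p=\sqrt3$. Those experiments measure imbalance by $\|\av{x}\|$, which
differs from \eqref{tau}.

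\begin{center}
\begin{tabular}{lcc}
\hline
 & $k=2$ & $k=3$\\
\hline
Aperture allowed by \cite{HJ}, $\tau=0$ & $0.250$ & $0.167$\\
Aperture allowed by \cite{HJ}, $\tau>0$ & none & none\\
Sharp worst-case aperture, $\tau=0$ & $0.500$ & $0.289$\\
Sharp worst-case aperture, $\tau=0.2$ & $0.485$ & $0.268$\\
Sharp worst-case aperture, $\tau=0.4$ & $0.441$ & $0.200$\\
Imbalance above which recovery always fails & $1.000$ & $0.577$\\
Critical Gaussian width $\sigma^*$, for $\eta=0$ & $0.707$ & $0.408$\\
Critical Gaussian bias $\eta$, for $\sigma^*=0$ & $0.564$ & $0.326$\\
Critical ratio $n_p/d$, for $\sigma^*=\eta=0$ & $4\pi/3$ & $10\pi/3$\\
\hline
\end{tabular}
\end{center}

In both examples, Theorem \ref{thm:main} allows a wider aperture at imbalance
$0.4$ than \eqref{old} allows under exact balance.

\end{document}
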